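\documentclass{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cb}{\mathcal{C}_{\beta}}
\newcommand{\bsup}{\hat{\beta}_{sup}}
\newcommand{\bsemi}{\hat{\beta}_{semi}}

\begin{document}

\begin{frontmatter}
\title{A Short Proof of the Robustness of Implicitly Constrained Least Squares Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of a theorem of Krijthe and Loog. For one feature with known density and no intercept, the implicitly constrained least squares classifier never has higher risk than the supervised one, and under a mild condition its expected risk with a single labeled object is strictly lower. The first claim follows by taking the median of three numbers. The second requires no comparison of the classifiers on any sample: one expected risk is finite and the other is infinite, because $x^{-2}$ is not integrable at the origin. The proof uses only convexity and this one integral.
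\end{abstract}
\end{frontmatter}

\section{Introduction}
We consider the question of when unlabeled data can be used without harming a classifier. Krijthe and Loog \cite{robust} address it with implicitly constrained least squares (ICLS), which fits the labeled data using only those parameters that some labeling of the unlabeled data would produce. Their main theorem concerns one feature with a known density. It gives a non-strict inequality between the risks of ICLS and supervised least squares for every sample, and a strict inequality between their expected risks.

Our goal is to prove both inequalities, under the original hypotheses, with as little work as possible. Much of the original proof is spent locating samples on which the two classifiers differ. This can be omitted, because the hypotheses of the strict inequality force the supervised expected risk to be infinite.

The contributions are
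\begin{itemize}
\item A proof of the non-strict inequality without a case distinction or a projection theorem (Theorem~\ref{thm}(a))
\item A proof of the strict inequality by one divergent integral, independent of the non-strict inequality (Theorem~\ref{thm}(b))
\end{itemize}

Section~\ref{sec:related} reviews earlier arguments and Section~\ref{sec:overview} sketches ours. Section~\ref{sec:method} defines the classifiers and Section~\ref{sec:theory} contains the theorem and its proof. We end with a comparison of the proofs and two short extensions.

\section{Related Work}\label{sec:related}
No result mentioned in this section is used in our proof.

\subsection*{Safe Semi-supervised Learning}
The non-strict inequality first appeared in \cite{icls}. Its proof notes that the feasible parameters form a bounded interval containing the optimal one, an observation we also use. It then distinguishes whether the supervised estimate falls inside or outside this interval, and treats the second case with a figure. The strict inequality was added in \cite{robust}, by computing the interval and showing that the second case has positive probability. We know of no other proof of it.

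In \cite{projected}, the same authors prove a non-strict guarantee for a related estimator, using the fact that projection onto a closed convex set in a Hilbert space does not increase the distance to points of that set. In one dimension, this argument adapts to a second proof of the non-strict inequality. Their later work \cite{limits} obtains strict improvements on a given dataset from a minimax theorem, again provided the supervised estimate is shown to be infeasible.

\subsection*{Least Squares with Few Observations}
It is classical that truncating an estimate to an interval containing its target cannot increase the squared error. It is also known that least squares can have infinite expected risk. In the Gaussian linear model this happens when the sample size is within one of the dimension, a fact Dicker \cite[Proposition~2]{dicker} records in his comparison with shrinkage estimators. Our observation is that the hypotheses of \cite{robust} imply the same divergence, and that this settles the strict inequality.

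\section{Implicit Constraints in One Dimension}\label{sec:overview}
Three numbers are involved: the supervised estimate, the semi-supervised estimate and the optimal parameter. The median of three numbers lies between each two of them. Here the three pairs show, in turn, that the median is feasible, that it is the semi-supervised estimate, and that its risk is at most the supervised risk.

As for the expected risks, one object of class $1$ at position $x$ gives the supervised estimate $1/x$, whose second moment diverges. The semi-supervised estimate stays in a fixed bounded set.

\section{Method}\label{sec:method}
We use the setting of \cite[Section~5]{robust}. The feature $X\in\mathbb{R}$ has known density $f_X$, the label is $Y\in\{0,1\}$, and $f_{X,Y}(x,y)=P(y|x)f_X(x)$. The labeled objects $(x_1,y_1),\dots,(x_L,y_L)$ are independent draws of $(X,Y)$. Put $m=\E[X^2]$, which is positive because $X$ has a density. We take $m$ finite and the $x_i$ not all zero.\footnote{Nothing is lost. If $m=\infty$, which part (b) of the theorem excludes, then $0$ is the only parameter with finite risk under any labeling. So $\bsemi=0$ minimizes the risk and part (a) holds. On the null event that all $x_i$ vanish, the conventions of \cite{robust} (use the pseudo-inverse, and keep a feasible supervised estimate) give $\bsemi=\bsup=0$.}

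\subsection{Supervised Least Squares Classification}
By completing the square, the risk of the model $y=x\beta$ is
\begin{equation}\label{eq:risk}
R^*(\beta)=\E[(X\beta-Y)^2]=R^*(\beta^*)+m(\beta-\beta^*)^2,
\qquad \beta^*=\frac{\E[XY]}{m}\,.
\end{equation}
The empirical risk $\hat R(\beta)=\frac1L\sum_i(x_i\beta-y_i)^2$ is strictly convex. Its minimizer over $\mathbb{R}$ is the supervised estimate $\bsup=\sum_i x_iy_i/\sum_i x_i^2$.

\subsection{Implicitly Constrained Least Squares Classification}
A soft labeling is a measurable function $q:\mathbb{R}\to[0,1]$, a candidate for $P(1|x)$. The constraint set consists of the optimal parameters of all soft labelings, and ICLS minimizes the empirical risk over it:\footnote{The minimizer exists and is unique. The indicators of $x>0$ and $x<0$ maximize and minimize $xq(x)$ pointwise, so the convex set $\Cb$ has a largest and a smallest element and is a compact interval.}
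\begin{equation}\label{eq:set}
\Cb=\left\{\frac{\E[Xq(X)]}{m} : q \text{ a soft labeling}\right\},
\qquad
\bsemi=\operatorname*{argmin}_{\beta\in\Cb}\hat R(\beta)\,.
\end{equation}
The set $\Cb$ is \emph{convex}, since mixtures of soft labelings are soft labelings. It \emph{contains} $\beta^*$, by the choice $q(x)=P(1|x)$. It is \emph{bounded} in absolute value by $B=\E|X|/m<\infty$, since $|q|\le1$.

\section{Theoretical Results}\label{sec:theory}
The following is Theorem~1 of \cite{robust}. Only the equality with infinity is an addition.

\begin{theorem}\label{thm}
Consider the model $y=x\beta$ with one feature and known $f_X$.
\begin{enumerate}
\item[(a)] For every labeled sample, $R^*(\bsemi)\le R^*(\bsup)$.
\item[(b)] If $L=1$, $\E[X^2]<\infty$, $f_{X,Y}$ is continuous in $x$ and $f_{X,Y}(0,1)>0$, then
\[
\E[R^*(\bsemi)]<\E[R^*(\bsup)]=\infty\,.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
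(a) Let $u$ be the median of $\bsup$, $\bsemi$ and $\beta^*$.
\begin{enumerate}
\item It lies between $\bsemi$ and $\beta^*$, two points of the convex set $\Cb$. So $u\in\Cb$.
\item It lies between $\bsemi$ and the minimizer $\bsup$ of the convex function $\hat R$. So $\hat R(u)\le\hat R(\bsemi)$, and $u=\bsemi$ by uniqueness in \eqref{eq:set}.
\item It lies between $\bsup$ and the minimizer $\beta^*$ of the convex function $R^*$. So $R^*(\bsemi)=R^*(u)\le R^*(\bsup)$.
\end{enumerate}

(b) By \eqref{eq:risk}, an estimate has finite expected risk exactly when it has a finite second moment. We have $|\bsemi|\le B$ and $\bsup=y_1/x_1$, so
\[
\E[\bsemi^2]\le B^2
\qquad\text{and}\qquad
\E[\bsup^2]=\int_{-\infty}^{\infty}\frac{f_{X,Y}(x,1)}{x^2}\,\mathrm{d}x=\infty\,.
\]
The integral diverges because, by continuity, $f_{X,Y}(x,1)$ exceeds a positive constant near $x=0$.
\end{proof}

\section{Discussion}

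\subsection*{Comparison with Earlier Proofs}
Part (a) rests on the same geometry as \cite{icls,robust,projected}. The median replaces the case distinction and the figure, or alternatively the passage to a metric and the projection theorem. Of the two risks, it uses only their convexity and their minimizers.

The larger saving is in part (b). The proof in \cite{robust} starts from part (a) and its strict version for $\bsup\notin\Cb$. It computes both endpoints of $\Cb$, solves $1/x\notin\Cb$ for $x$, and checks that the resulting event has positive probability. It then passes to expectations, which tacitly requires $\E[R^*(\bsemi)]<\infty$. Of these steps we keep only the finiteness, which the strict inequality itself implies, and we replace the others by one integral.

The proof also shows what part (b) means: every bounded estimate satisfies it, even the constant $0$. The two extensions below are not needed for Theorem~\ref{thm}.

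\subsection*{More Labeled Objects}
Under the distributional hypotheses of (b), the strict inequality holds for every $L$, although the supervised expected risk may then be finite. Here the positive-probability idea of \cite{robust} is useful. With positive probability, $y_i=1$ and $0<x_i<1/B$ for all $i$. On this event $\bsup=\sum_i x_i/\sum_i x_i^2>B$, so $\bsemi\neq\bsup$. Since $\bsemi$ lies between $\bsup$ and $\beta^*$, Equation~\eqref{eq:risk} shows that (a) is strict there. As $\E[R^*(\bsemi)]$ is finite, the inequality is also strict in expectation.

\subsection*{More Features}
The argument for (b) does not rely on the ordering of the real line. It carries over to $X\in\mathbb{R}^d$, the model $y=x^T\beta$ and $L=d$, with the same hypotheses on $f_{X,Y}$ and $\E\|X\|^2<\infty$. The positive definite matrix $M=\E[XX^T]$ takes the place of $m$. The set of all $M^{-1}\E[Xq(X)]$ is bounded, and the excess risk is $(\beta-\beta^*)^TM(\beta-\beta^*)$. It therefore suffices to show that $\E\|\bsup\|^2=\infty$.

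Almost surely the $x_i$ are linearly independent, so $\bsup$ solves $x_i^T\beta=y_i$ for all $i$. Condition on objects $2,\dots,d$. Their equations define a line $\{w+\alpha v:\alpha\in\mathbb{R}\}$ with $\|v\|=1$ and $w^Tv=0$. When $y_1=1$, solving the first equation for $\alpha$ gives
\[
\|\bsup\|^2\ge\alpha^2=\frac{(1-x_1^Tw)^2}{(x_1^Tv)^2}\,.
\]
On a small ball around the origin, the numerator and $f_{X,Y}(x_1,1)$ exceed positive constants, while $(x_1^Tv)^{-2}$ is not integrable. The conditional second moment is thus almost surely infinite, as required. We make no claim that (a) extends to $d>1$.

\section{Conclusion}
Both parts of the theorem of Krijthe and Loog have proofs of a few lines. The ICLS estimate is never worse because it is the median of the two estimates and the optimal parameter. With one labeled object it is strictly better in expectation because it is bounded, while the supervised estimate has an infinite second moment.

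\end{document}
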